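# Representation Preserving Agnostic to Realizable Reduction by Overwriting

Claude

*Autonomous unpublished manuscript*

## Abstract

Hanneke, Meng and Shaeiri (2025) showed that, for any $\{0,1\}$-valued loss and any label space, a realizable PAC learner can be turned into an agnostic one that only returns outputs of the original learner. We give a simpler proof, with a sample bound that implies theirs. Their proof deletes the examples on which the best concept errs. We overwrite those examples with one example on which it is correct. The result is an i.i.d. realizable sample of the same length, so the conditional distributions, the random sample size, the rescaled accuracy and the maximum over an unknown mass all disappear. We also show that some change to the algorithm is needed: the deletion algorithm does not always attain the bound stated for it.

## 1. Introduction

Realizable and agnostic learnability coincide in many versions of the PAC model (Valiant, 1984). It is natural to ask for one short argument that explains this. Ideally, the argument should be *representation preserving*: the agnostic learner should return a predictor produced by the realizable learner.

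David et al. (2016) proved the equivalence for arbitrary label spaces through boosting, which does not preserve the representation. Hopkins et al. (2022) gave a reduction that does preserve it, but left infinite label spaces open. Hanneke et al. (2025) settled that case with what we call the *subset algorithm*. It splits the sample into $V$ and $T$, runs the realizable learner on every subset of $V$, and returns the resulting predictor with the fewest mistakes on $T$.

Most of their analysis deals with one difficulty. The useful subset consists of the examples on which the best concept is correct, so its size is random and governed by an unknown probability $\mu$. In this work, we remove the difficulty by never changing the size of the sample.

### 1.1. Overview of the Main Result and Technique

We work in the Unified PAC Learning framework of Hanneke et al. (2025), recalled in section 3. Informally, their main theorem is the following.

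**Theorem 1.1** (Hanneke et al., 2025). *Every realizable PAC learnable instance of the framework is agnostic PAC learnable, with the same hypothesis class.*

The quantitative form, their Theorem 4.1, states the agnostic sample complexity

$$\mathcal O\left(\frac{B+\log(1/\delta)}{\epsilon^2}\right),\qquad B:=\max_{\mu\in[\epsilon/2,1]}\frac{\mathcal M^{\mathrm{RE}}(\epsilon/(2\mu),\delta/3)}{\mu}, \tag{1}$$

where $\mathcal M^{\mathrm{RE}}$ is the sample complexity of the realizable learner. Under the same hypotheses, we prove (1) with $B$ replaced by $\mathcal M^{\mathrm{RE}}(\epsilon/2,\delta/3)+\ln(1/\epsilon)$, which is at most $2B$.

The idea is to take one example on which the best concept is correct, the *anchor*, and copy it over every example on which that concept errs. The new sample is i.i.d. and realizable. We know neither the anchor nor the positions to overwrite, so we try all choices and select among the results on fresh data.

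Our reduction thus differs from the subset algorithm in the inputs it gives to the learner. A difference is unavoidable: section 5 shows that the subset algorithm itself can violate (1) when $\delta$ is very small.

### 1.2. Organization

Section 2 reviews earlier work, and section 3 fixes notation. Section 4 contains the whole proof. Section 5, which that proof does not use, gives the lower bound for the subset algorithm. Section 6 concludes.

## 2. Related Work

**Black-Box Reductions.** The plan of generating finitely many candidates with a realizable learner, and then minimizing empirical risk on a holdout sample, is due to Hopkins et al. (2022). They also used subsets and conditional distributions, for robust and partial learning. Hanneke et al. (2025), the closest work to ours, applied this plan to subsets of the labeled sample. We keep the plan and its standard holdout step. Our contribution is the construction and analysis of the candidates, which we have not seen elsewhere. Placing surplus probability mass on a single example is a familiar device from lower bounds (Ehrenfeucht et al., 1989).

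**Sample Compression.** David et al. (2016) already used the fact that, under a $\{0,1\}$-valued loss, no predictor is worse than a concept where that concept errs. Their approximate compression schemes also run a learner on tuples with repetitions. However, trying all $m$-tuples from $n$ examples gives $n^m$ candidates, and so costs a logarithmic factor absent from (1). Cohen et al. (2025) obtain nearly optimal multiclass rates, starting from a boosted compression scheme run on subsamples. Their learner does not preserve the representation.

## 3. Preliminaries

### 3.1. Notations

An instance of the framework is a tuple $\mathcal Q=(\mathcal X,\mathcal Y,\mathcal A,\mathcal L,\mathcal C,\mathcal H)$. The instance, output and action spaces $\mathcal X,\mathcal Y,\mathcal A$ may be infinite, and the loss is a map $\mathcal L:\mathcal A\times\mathcal Y\to\{0,1\}$. The concept class $\mathcal C$ and the hypothesis class $\mathcal H$ are non-empty sets of predictors $\mathcal X\to\mathcal A$.

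For an example $z=(x,y)$, write $\ell(h,z)=\mathcal L(h(x),y)$. The risk of $h$ under a distribution $\mathcal D$ is $L_{\mathcal D}(h)=\mathbb E_{z\sim\mathcal D}\,\ell(h,z)$, and $L_T(h)$ is its average loss on a sequence $T$. A learner $\mathbf A$ maps finite sequences of examples into $\mathcal H$. As usual, the maps $z\mapsto\ell(c,z)$ for $c\in\mathcal C$ and $(S,z)\mapsto\ell(\mathbf A(S),z)$ are assumed measurable.

The only outside result used in section 4 is the inequality of Hoeffding (1963): for a fixed predictor $h$ and $\gamma>0$,

$$\Pr_{T\sim\mathcal D^t}\big[\,|L_T(h)-L_{\mathcal D}(h)|>\gamma\,\big]\le 2e^{-2t\gamma^2}. \tag{2}$$

### 3.2. Definitions

A distribution $\mathcal D$ is *realizable* if $L_{\mathcal D}(c)=0$ for some $c\in\mathcal C$. Throughout, $\epsilon,\delta\in(0,1)$, and sample sizes are positive integers.[^1]

**Definition 3.1** (Realizable Learner). A learner $\mathbf A$ has realizable sample complexity $m=\mathcal M^{\mathrm{RE}}(\epsilon,\delta)$ if, for every realizable $\mathcal D$, we have $L_{\mathcal D}(\mathbf A(S))\le\epsilon$ with probability at least $1-\delta$ over $S\sim\mathcal D^m$.

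**Definition 3.2** (Agnostic Learner). A learner $\mathbf A$ has agnostic sample complexity $n=\mathcal M^{\mathrm{AG}}(\epsilon,\delta)$ if, for every $\mathcal D$, we have $L_{\mathcal D}(\mathbf A(S))\le\inf_{c\in\mathcal C}L_{\mathcal D}(c)+\epsilon$ with probability at least $1-\delta$ over $S\sim\mathcal D^n$.

The instance is realizable or agnostic PAC learnable if a learner of the corresponding kind exists for each $\epsilon,\delta$.

[^1]: Nothing is lost. If Definition 3.1 holds with $m=0$, applying it to point masses shows that $\mathbf A(\emptyset)$ is correct wherever some concept is. Agnostic learning then needs no examples either.

## 4. Reduction

We prove the theorem in subsection 4.1 and compare the two proofs in subsection 4.2.

### 4.1. General Reduction

---

**Algorithm 1** Reduction by Overwriting

**Input:** Realizable learner $\mathbf A$, labeled sample of length $r+m+t$.

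1. Split the sample into $U$, $V=(z_1,\dots,z_m)$ and $T$, of lengths $r$, $m$ and $t$.
2. For each $u\in U$, overwrite each subset of the entries of $V$ by $u$ and run $\mathbf A$:
$$\mathcal H_{U,V}:=\big\{\mathbf A(V')\ \big|\ u\in U,\ V'\in\{z_1,u\}\times\dots\times\{z_m,u\}\big\}.$$
3. Return a minimizer $\hat h$ of $L_T$ over $\mathcal H_{U,V}$, breaking ties in a fixed order of enumeration.

---

**Theorem 4.1** (Agnostic $\to$ Realizable). *Let $\mathbf A$ be a realizable learner for $\mathcal Q$, and set*

$$m=\mathcal M^{\mathrm{RE}}(\epsilon/2,\delta/3),\qquad r=\left\lceil\frac1\epsilon\ln\frac3\delta\right\rceil,\qquad t=\left\lceil\frac8{\epsilon^2}\ln\frac{6r2^m}{\delta}\right\rceil.$$

*Then Algorithm 1 is an agnostic learner for $\mathcal Q$ with*

$$\mathcal M^{\mathrm{AG}}(\epsilon,\delta)=r+m+t=\mathcal O\left(\frac{m+\log(1/\epsilon)+\log(1/\delta)}{\epsilon^2}\right).$$

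*In particular, it satisfies (1). The implied constants are absolute.*

The returned predictor is the output of $\mathbf A$ on a sequence of training examples, so the reduction is representation preserving. We first show that step 2 produces a good candidate.

**Lemma 4.2.** *Let $\mathcal D$ be any distribution, and let $c\in\mathcal C$ satisfy $L_{\mathcal D}(c)<1-\epsilon$. With probability at least $1-2\delta/3$, some $h\in\mathcal H_{U,V}$ has $L_{\mathcal D}(h)\le L_{\mathcal D}(c)+\epsilon/2$.*

*Proof of Lemma 4.2.* The probability that $c$ errs on all of $U$ is at most $(1-\epsilon)^r\le\delta/3$. Fix any other $U$, take $u\in U$ with $\ell(c,u)=0$, and define

$$\varphi(z)=\begin{cases}z&\text{if }\ell(c,z)=0,\\ u&\text{if }\ell(c,z)=1.\end{cases}$$

Then $V'=(\varphi(z_1),\dots,\varphi(z_m))$ is one of the sequences in step 2. It is an i.i.d. sample from the law of $\varphi(z)$, $z\sim\mathcal D$, which is realizable by $c$. Hence, with probability at least $1-\delta/3$, the candidate $h=\mathbf A(V')$ satisfies $\mathbb E_{z\sim\mathcal D}\,\ell(h,\varphi(z))\le\epsilon/2$. For every $z$, either $\ell(c,z)=1$ or $\varphi(z)=z$, so

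$$\ell(h,z)\le\ell(c,z)+\ell(h,\varphi(z)). \tag{3}$$

Taking expectations over $z\sim\mathcal D$ proves the lemma. $\square$

*Proof of Theorem 4.1.* Fix $\mathcal D$. If $\inf_{c\in\mathcal C}L_{\mathcal D}(c)\ge1-\epsilon$, every predictor meets the requirement. Otherwise, fix $c\in\mathcal C$ with $L_{\mathcal D}(c)<1-\epsilon$.

There are at most $r2^m$ candidates, and they are independent of $T$. By (2) and a union bound, all of them satisfy $|L_T-L_{\mathcal D}|\le\epsilon/4$, except with probability at most $2r2^me^{-t\epsilon^2/8}\le\delta/3$. So, with probability at least $1-\delta$, the candidate $h$ of Lemma 4.2 exists and

$$L_{\mathcal D}(\hat h)\le L_T(\hat h)+\frac\epsilon4\le L_T(h)+\frac\epsilon4\le L_{\mathcal D}(h)+\frac\epsilon2\le L_{\mathcal D}(c)+\epsilon.$$

Letting $L_{\mathcal D}(c)$ decrease to its infimum gives Definition 3.2, by continuity of probability.

The bound on $r+m+t$ follows from $r\le 2\ln(3/\delta)/\epsilon\le 6/(\epsilon\delta)$. It implies (1), because the choice $\mu=1$ gives $B\ge m$, and the choice $\mu=\epsilon$ gives $B\ge1/\epsilon\ge\ln(1/\epsilon)$. $\square$

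Multiclass, list and multilabel learning are the cases where $\mathcal L(a,y)$ equals $\mathbb 1[a\ne y]$, $\mathbb 1[y\notin a]$ and $\mathbb 1[a\notin y]$, respectively.

### 4.2. Comparison with the Earlier Proof

The holdout step is the same in both proofs. They differ in how a good candidate is found.

| | Deleting (Hanneke et al., 2025) | Overwriting |
|---|---|---|
| Usable input for $\mathbf A$ | random length, controlled by a Chernoff bound | length exactly $m$ |
| Accuracy asked of $\mathbf A$ | $\epsilon/(2\mu)$, with $\mu$ unknown | $\epsilon/2$ |
| Choice of the length of $V$ | maximum over all $\mu$ | $m$ |
| Transfer of the risk to $\mathcal D$ | decomposition into two conditional risks | inequality (3) |

The one added step is the estimate $(1-\epsilon)^r\le\delta/3$ for finding an anchor. The simplification also improves the bound. For example, if $\mathcal M^{\mathrm{RE}}$ is constant and $\delta$ is fixed, then (1) is $\mathcal O(\epsilon^{-3})$, while Theorem 4.1 gives $\mathcal O(\epsilon^{-2}\log(1/\epsilon))$ as $\epsilon\to0$.

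## 5. Lower Bound

In this section, we show that (1) cannot be proved in general for the unmodified subset algorithm. As in Hanneke et al. (2025), the sizes $v=|V|$ and $t=|T|$ are fixed before the sample is drawn and do not depend on the distribution.

**Theorem 5.1.** *There are a multiclass instance and a learner $\mathbf A$ with $\mathcal M^{\mathrm{RE}}\equiv1$ such that the following holds. For every constant $K$, all sufficiently small $\epsilon$, and $\delta=e^{-1/\epsilon}$, the subset algorithm violates Definition 3.2 whenever $v+t\le K\epsilon^{-3}$.*

For these parameters $B=2/\epsilon$, so (1) equals $\mathcal O(\epsilon^{-3})$.

*Proof.* Let $\mathcal Y=\mathcal A=\{0,1,2,\dots\}$, with the classification loss. An instance $x$ has one coordinate $x_w\in\mathcal Y$ for each finite set $w\subseteq\mathcal Y$. Let $\mathcal C$ consist of the constant predictors, and let $\mathcal H$ consist of these and the predictors $h_w(x)=x_w$.

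If $w$ is the set of labels in its input, $\mathbf A$ returns the constant $y$ when $w=\{y\}$, and returns $h_w$ otherwise. Under a realizable distribution, any non-empty sample almost surely yields risk zero.

Suppose that the subset algorithm satisfies Definition 3.2 with $v+t\le K\epsilon^{-3}$ and $\epsilon\le1/8$. Asymptotic notation below refers to $\epsilon\to0$ with $K$ fixed.

*First, $V$ must be large.* Let $x$ be the zero vector. Let $y=1$ with probability $2\epsilon$, and otherwise let $y$ be uniform on $\lceil2/\epsilon\rceil$ labels greater than $1$. The constant $1$ has risk $1-2\epsilon$, and every other member of $\mathcal H$ has risk at least $1-\epsilon/2$. The algorithm therefore fails whenever the label $1$ is absent from $V$. Thus $e^{-4\epsilon v}\le(1-2\epsilon)^v\le\delta$, which gives $v\ge1/(4\epsilon^2)$.

*Second, a large $V$ overfits $T$.* Now let $y=0$ with probability $1/2$, and otherwise let $y$ be uniform on $\{1,\dots,v^3\}$. Given $y$, independently for each $w$, set $x_w=y$ with probability $p=1/2-2\epsilon$, and $x_w=y+1$ otherwise. The constant $0$ has risk $1/2$, and every other member of $\mathcal H$ has risk at least $1/2+2\epsilon$. So the algorithm fails unless it returns the constant $0$.

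With probability $1-o(1)$, at least $v/3$ entries of $V$ have non-zero labels and these labels are distinct, since a collision has probability at most $1/v$. The candidates then include $N\ge2^{v/3}-v=e^{\Omega(1/\epsilon^2)}$ different predictors $h_w$. Given $V$, their numbers of correct predictions on $T$ are independent $\mathrm{Bin}(t,p)$ variables. Each equals $k=\lfloor t/2\rfloor+1$ with probability

$$q=\binom tk\big(p(1-p)\big)^{t/2}\left(\frac p{1-p}\right)^{k-t/2}\ge\frac{(1-16\epsilon^2)^{t/2}}{6(t+1)}\ge e^{-\mathcal O(1/\epsilon)}.$$

Here we used $\binom tk\ge 2^{t-1}/(t+1)$, $p/(1-p)\ge1/3$ and $t\le K\epsilon^{-3}$.

Since $(1-q)^N=o(1)$, with probability $1-o(1)$ some candidate $h_w$ is correct on more than half of $T$. The constant $0$ is correct on at most half of $T$ with probability at least $1/2$. The algorithm thus fails with probability at least $1/2-o(1)>\delta$, a contradiction. $\square$

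*Remark 5.2.* The gap in the earlier proof is small. The Chernoff bound in Lemma 4.2 of Hanneke et al. (2025) gives confidence $1-\delta/3$ only if $|V|$ includes a term of order $\log(1/\delta)/\epsilon$. With that term, their union bound over $2^{|V|}$ subsets yields (1) with $\log(1/\delta)/\epsilon$ in place of $\log(1/\delta)$. Their qualitative theorem is unaffected, and so is (1) whenever $B=\Omega(\log(1/\delta)/\epsilon)$. In Algorithm 1, these extra examples form $U$, and they multiply the number of candidates by $r$ instead of $2^r$.

## 6. Conclusion

Overwriting the mistakes of a concept with one correct example turns any i.i.d. sample into a realizable i.i.d. sample of the same length. Together with Hoeffding's inequality, this observation proves the representation preserving reduction of Hanneke et al. (2025) throughout the Unified PAC Learning framework. It attains their stated sample bound for all $\epsilon$ and $\delta$, using the realizable learner at a single accuracy.
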